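# Tight Prophet Bounds for 2-Bounded Auctions with Three Agents or Four Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online 2-bounded auction, agents with independent random weights on the edges of a graph arrive in a fixed adversarial order, and the edges assigned to them must form a matching. A competitiveness of $1/3$ is achievable, and Soto and Verdugo ruled out anything above $4/11$ using three agents and four items. We show that $4/11$ is exactly optimal under either restriction alone: for three agents on an arbitrary graph, and for arbitrarily many agents on a graph with four vertices.

For three agents, we determine the optimal competitiveness on every hypergraph of bundles. On graphs, its only values are $1/2$, $2/5$, $8/21$ and $4/11$. For bundles of size at most $k$, where $k\ge2$, its worst value is $(N-2)/(3N-7)$ with $N=\binom{2k}{k}$. For arbitrarily many agents, we achieve the nearly matching value $(N-1)/(3N-4)$ whenever no three bundles are pairwise disjoint. Both constants come from skew set-pair inequalities.

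## 1 Introduction

A platform that sells complementary resources, such as flight legs or hotel nights, has to commit a bundle to one customer before it learns what the next one wants. A flexible customer may be happy with many bundles, and in hindsight one of them would have left room for a later sale. Online, the platform has to guess which one.

Prophet inequalities measure the cost of such guesses. In the *$k$-bounded auction problem*, agents arrive one by one and reveal independent random weights on bundles of at most $k$ items. An algorithm is $\gamma$-competitive if its expected weight is at least $\gamma$ times the expected offline optimum. A competitiveness of $1/(k+1)$ is always possible [4, 12]. For $k=2$, Soto and Verdugo [15] proved an upper bound of $4/11$ on the *diamond*, a 4-cycle with one diagonal. Their first agent accepts any edge of the cycle, the second wants a random edge of the cycle, and the third occasionally puts a huge weight on the diagonal.

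In this work, we ask whether this small instance is extremal. Could three agents do more harm on a larger graph? Could more agents do more harm on four items? The answer to both questions is no.

### 1.1 Our Results

Let $H$ be the hypergraph of bundles. We write $\rho(H)$ for the optimal competitiveness on $H$, and $\rho_3(H)$ for the same quantity with at most three agents. Throughout, $k\ge2$ and $N=\binom{2k}{k}$.

Given a bundle $g$, a *$g$-pair* is an ordered pair of disjoint bundles that both meet $g$. Define
$$\theta(H)=\min\ \mathbb P[A\cap B'=\emptyset],$$
where the minimum ranges over bundles $g$ and random $g$-pairs $(A,B)$, and $(A',B')$ is an independent copy of $(A,B)$. If there is no $g$-pair for any $g$, set $\theta(H)=1$. A *bull* is a triangle with two disjoint pendant edges.

**Theorem 1.** *The following holds for auctions with at most three agents.*

*(a) For every hypergraph $H$, we have $\rho_3(H)=1/(3-\theta(H))$.*

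*(b) If all bundles have size at most $k$, then $\rho_3(H)\ge (N-2)/(3N-7)$. Equality holds for the complete $k$-uniform hypergraph on $2k$ items.*

*(c) If $H$ is a graph, then $\rho_3(H)$ is given by the first case that applies: $4/11$ if $H$ contains a diamond, $8/21$ if it contains a bull, $2/5$ if it contains a path with three edges, and $1/2$ otherwise. These subgraphs need not be induced.*

We prove Theorem 1 in Section 3. For large $k$, part (b) cannot extend to all instances, since Marinkovic, Soto and Verdugo [14] give an upper bound of $O(\log k/k)$ with many agents. Our second result shows that additional agents make little or no difference when at most two can be served.

**Theorem 2.** *The following holds for auctions with any number of agents.*

*(a) If there are $2k$ items and all bundles have size exactly $k$, then $\rho(H)=\rho_3(H)$. In particular, the optimal competitiveness over graphs with four vertices is $4/11$.*

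*(b) If all bundles have size at most $k$ and no three are pairwise disjoint, then $\rho(H)\ge (N-1)/(3N-4)$. For graphs, this is $5/14$.*

We present the approach behind Theorem 2 in Section 4 and prove the theorem in Section 5. Every graph used in [15] has matching number two, so no choice of agents on those graphs can push the upper bound below $5/14$. We do not close the gap between $5/14$ and $4/11$ on this class, and we do not determine the optimal competitiveness when both the graph and the number of agents are unrestricted.

| Bundles | Agents | Lower bound (this work) | Upper bound |
|---|---|---|---|
| Any graph | $\le3$ | $4/11$ | $4/11$ [15] |
| Graphs on four vertices | any | $4/11$ | $4/11$ [15] |
| Graphs of matching number $\le2$ | any | $5/14\approx0.3571$ | $4/11\approx0.3636$ [15] |
| Size $\le k$ | $\le 3$ | $\frac{N-2}{3N-7}$ | $\frac{N-2}{3N-7}$ (this work) |
| Size $k$, on $2k$ items | any | $\frac{N-2}{3N-7}$ | $\frac{N-2}{3N-7}$ (this work) |
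| Size $\le k$, matching number $\le2$ | any | $\frac{N-1}{3N-4}$ | $\frac{N-2}{3N-7}$ (this work) |

*Table 1. Worst-case competitiveness in each class.*

To our knowledge, the best published guarantee for the first three rows was $1/3$. Ma, MacRury and Zhang [11] beat $1/3$ on bipartite graphs, but show that in general it is tight against the fluid linear program. Their example, the affine plane of order two, also has three agents and four items. Our proofs therefore have to use that the prophet's marginals come from actual allocations. Better guarantees are known for single-minded agents [2, 13, 16], but they rely on different edges being requested independently. For subadditive valuations, which exclude the complements studied here, Cristi and Zhang [5] show that $1/2$ is achievable with three agents and not with four.

## 2 Preliminaries

A hypergraph $H=(V,E)$ consists of a finite set of items and a nonempty family of nonempty bundles. In a graph, all bundles have size exactly two. Each of $m$ agents draws a weight function $w_t\colon E\to\mathbb R_+$ independently from a known distribution with finite mean. An allocation gives each agent a bundle or nothing, denoted $\bot$, and the assigned bundles must be disjoint. Decisions are made on arrival and are irrevocable.

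The arrival order is fixed before any randomness is drawn, and we number the agents in this order. Our algorithms only need to learn each agent's identity on arrival. Our upper bounds hold even if the order is known.

Let $O=(O_1,\dots,O_m)$ be the optimal offline allocation, with fixed tie-breaking, and let $x_{t,e}=\mathbb P[O_t=e]$. We use the standard reduction to online contention resolution [6, 7]. When agent $t$ arrives, we draw fresh weights for all other agents. The *proposal* $P_t$ is what $t$ receives in the resulting optimum. The proposals are independent, and $(w_t,P_t)$ has the law of $(w_t,O_t)$. A *selection rule* sees only the proposals and its own coins, and accepts pairwise disjoint bundles online.

**Lemma 1.** *If a selection rule accepts $P_t$ with probability $c$ conditional on $P_t=e$, whenever $x_{t,e}>0$, then it is $c$-competitive.*

*Proof.* Given $P_t$, the decision is independent of $w_t$. The expected weight is therefore $c\sum_t\mathbb E[w_t(P_t)]=c\sum_t\mathbb E[w_t(O_t)]$, where $w_t(\bot)=0$. ∎

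We also use two skew versions of Bollobás's set-pair inequality [3].

**Lemma 2.** *Let $X$ and $Y$ be disjoint sets. Let $(A_i,B_i)_{i=1}^j$ be pairs of subsets of $X\cup Y$, each subset having at most $k$ elements in $X$. Suppose that $A_i\cap B_i=\emptyset$ for all $i$, and $A_i\cap B_l\neq\emptyset$ for all $i<l$.*

*(a) (Frankl [8], Kalai [10]) If $Y=\emptyset$, then $j\le N$.*

*(b) (Alon [1]) If each subset has at most one element in $Y$, then $j\le2N$.*

## 3 Tight Bounds for Three Agents: Proof of Theorem 1

Write $\theta=\theta(H)$. If some $g$-pair $(e,f)$ exists, the uniform distribution on $(e,f)$ and $(f,e)$ shows that $\theta\le1/2$.

In this case, we generalize the instance of [15] as follows. Take $g$ and $(A,B)$ attaining $\theta$, and let $\pi(e)=\mathbb P[e\cap B=\emptyset]$, so that $\mathbb E[\pi(A)]=\theta$. All unspecified weights are zero.

1. Agent 1 puts weight $1-\pi(e)$ on each bundle $e$ in the support of $A$.
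2. Agent 2 puts weight one on the random bundle $B$.
3. Agent 3, with probability $\varepsilon$, puts weight $1/\varepsilon$ on $g$.

*Proof of Theorem 1(a).* For the upper bound, we may assume that the algorithm never assigns a bundle of weight zero. Serving agent 1 or agent 2 then blocks $g$. Giving $e$ to agent 1 earns at most $1-\pi(e)+\pi(e)=1$ in expectation. After skipping agent 1, the algorithm earns at most one in expectation, whether or not it serves agent 2.

The prophet serves agent 3 when its weight is positive. Otherwise, it can draw $A$ conditionally on $B$ and serve the first two agents. Its expected weight is at least $1+(1-\varepsilon)(2-\theta)$, which tends to $3-\theta$ as $\varepsilon\to0$.

If no $g$-pair exists, we instead let agent 3 be preceded by one agent with weight one on $g$, for any bundle $g$. This gives the upper bound $1/2$.

For the lower bound, let $c=1/(3-\theta)\le1/2$, and add agents of weight zero if necessary so that $m=3$. We build a rule for Lemma 1. Accept the proposal of agent 1 with probability $c$.

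Suppose that agent 2 proposes $f$, and let $h=\sum_{e\cap f=\emptyset}x_{1,e}$. If agent 1 was served, accept $f$ whenever it is free. The probability $z$ that agent 1 was not served is at least $1-c\ge c$. On that event, accept $f$ with probability $c(1-h)/z$. Thus $f$ is accepted with probability $c$. Moreover, the first two agents receive given disjoint bundles $e$ and $f$ with probability $c\,x_{1,e}x_{2,f}$.

Suppose that agent 3 proposes $g$, and let $p_t$ be the probability that $O_t$ meets $g$. By inclusion–exclusion, $g$ is blocked with probability
$$c\,(p_1+p_2-\kappa),\qquad\text{where }\ \kappa=\sum_{g\text{-pairs }(e,f)}x_{1,e}x_{2,f}.$$
Let $Q$ be the probability that $(O_1,O_2)$ is a $g$-pair. Since $O$ is feasible, $p_1+p_2\le1+Q$.

If $Q>0$, let $(A,B)$ have the law of $(O_1,O_2)$ conditioned on being a $g$-pair. Then $x_{1,e}\ge Q\,\mathbb P[A=e]$ and $x_{2,f}\ge Q\,\mathbb P[B=f]$, so $\kappa\ge\theta Q^2$. As $\theta\le1/2$,
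$$p_1+p_2-\kappa\le1+Q-\theta Q^2\le2-\theta.$$
If $Q=0$, the left side is at most $1\le2-\theta$. In both cases, $g$ is free with probability at least $1-c(2-\theta)=c$. When it is free, accept it with probability $c/\mathbb P[g\text{ is free}]$. ∎

To bound $\theta$, we combine Lemma 2 with the minimum-degree greedy argument for Turán's theorem.

*Proof of Theorem 1(b).* We show that $\theta\ge1/(N-2)$. Fix a random $g$-pair $(A,B)$ and define $\pi$ as above. Starting from the support of $(A,B)$, repeat the following step until nothing remains. Choose a remaining pair $(A_i,B_i)$ minimizing $\pi(A_i)$, and delete all remaining pairs whose second bundle is disjoint from $A_i$. This deletes $(A_i,B_i)$ itself.

Suppose there are $j$ steps, and let $q_i$ be the probability mass deleted in step $i$. Every pair $(e,f)$ deleted in that step has $\pi(e)\ge\pi(A_i)\ge q_i$. Hence
$$\mathbb E[\pi(A)]\ge\sum_{i=1}^jq_i^2\ge\frac1j.$$
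By construction, $A_i$ meets $B_l$ for $i<l$. Since all these bundles meet $g$, Lemma 2(a) applies to
$$(g,\emptyset),\ (A_1,B_1),\ \dots,\ (A_j,B_j),\ (\emptyset,g).$$
Therefore $j\le N-2$, and part (a) gives the guarantee.

In the complete $k$-uniform hypergraph on $2k$ items, let $B$ be uniform among the $N-2$ bundles other than $g$ and $V\setminus g$, and let $A=V\setminus B$. Then $A\cap B'=\emptyset$ exactly when $B'=B$. Thus $\theta=1/(N-2)$. ∎

*Proof of Theorem 1(c).* Let $g=uv$. A $g$-pair consists, in some order, of edges $ua$ and $vb$ with $a,u,v,b$ distinct. Thus $\theta=1$ if there is no path with three edges.

Suppose that a $g$-pair exists. Let $\sigma$ be the minimum of $\mathbb P[a\ne b']$ over random choices of such $(a,b)$, where $b'$ is an independent copy of $b$. If $A$ contains $u$ with probability $p$, then
$$\mathbb P[A\cap B'=\emptyset]\ge\big(p^2+(1-p)^2\big)\sigma\ge\sigma/2.$$
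Equality is attained by taking an optimal $(a,b)$ and ordering its two edges uniformly at random.

It remains to maximize $\mathbb P[a=b']=\sum_z\mathbb P[a=z]\,\mathbb P[b=z]$. The numbers $m_z=\mathbb P[a=z]+\mathbb P[b=z]$ are at most one and sum to two. Each term is at most $m_z/4$, so the sum is at most $1/2$. Only common neighbors of $u$ and $v$ contribute.

1. If there are two common neighbors $z,z'$, the uniform distribution on $(z,z')$ and $(z',z)$ attains $1/2$. Hence $\sigma=1/2$.
2. Suppose there is exactly one common neighbor $z$, and that $u$ and $v$ have respective neighbors $a_0$ and $b_0$ outside $\{u,v,z\}$. These five vertices carry a bull. The only contributing term is at most $1/4$, which the uniform distribution on $(z,b_0)$ and $(a_0,z)$ attains. Hence $\sigma=3/4$.
3. In all other cases every term vanishes, and $\sigma=1$.

Minimizing over $g$ gives $\theta=1/4$, $3/8$, $1/2$ and $1$ in the four cases of the statement. Part (a) completes the proof. ∎

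## 4 The Pairing Approach

We first revisit the diamond, in the limit $\varepsilon\to0$. Each of the first two agents proposes a uniformly random edge of the cycle. Their proposals are disjoint with probability $1/4$, so the rule of Section 3 serves both with probability $c/4$. It therefore blocks the diagonal with probability $7c/4$, rather than $2c$. Reserving probability $c$ for the diagonal requires $11c/4\le1$.

The gain over $1/3$ thus comes from making two acceptances happen in the same run. A similar preference for fuller states appears in the best-fit knapsack scheme of Jiang, Ma and Zhang [9]. For many agents, we specify directly how often each two proposals are accepted together.

An *offer* is a pair $\alpha=(t,e)$ with $x_\alpha=x_{t,e}>0$, and $e_\alpha$ denotes its bundle. Two offers are *compatible*, written $\alpha\sim\beta$, if they have different agents and disjoint bundles. Let $\Omega_t$ be the set of offers of agents $1,\dots,t-1$.

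A *plan* assigns a number $d_{\alpha\beta}=d_{\beta\alpha}\ge0$ to each compatible pair, and zero to every other pair. For $\alpha\in\Omega_t$ and an offer $\beta$ of agent $t$, define
$$y^t_\alpha=x_\alpha-\sum_{\gamma\in\Omega_t}d_{\alpha\gamma},\qquad T^t=\sum_{\alpha\in\Omega_t}y^t_\alpha+\sum_{\{\alpha,\gamma\}\subseteq\Omega_t}d_{\alpha\gamma},\qquad h_\beta=\frac1{x_\beta}\sum_{\alpha\in\Omega_t}d_{\alpha\beta}.$$

**Lemma 3.** *Let $R\ge1$. Suppose that, for every $t$ and every offer $\beta$ of agent $t$, a plan satisfies:*

*(i) $h_\beta\le1$;*

*(ii) $d_{\alpha\beta}\le x_\beta y^t_\alpha$ for every $\alpha\in\Omega_t$;*

*(iii) $T^t-h_\beta\le R-1$.*

*Then there is a $1/R$-competitive algorithm.*

*Proof.* We maintain the following invariant. Just before agent $t$, the accepted set is $\{\alpha\}\subseteq\Omega_t$ with probability $y^t_\alpha/R$, and $\{\alpha,\gamma\}\subseteq\Omega_t$ with probability $d_{\alpha\gamma}/R$. With the remaining probability $1-T^t/R$, it is empty.

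Suppose that agent $t$ proposes $\beta$. In state $\{\alpha\}$, accept with probability $d_{\alpha\beta}/(x_\beta y^t_\alpha)$. In the empty state, accept with probability $(1-h_\beta)/(R-T^t)$. Otherwise reject. With the convention $0/0=0$, conditions (i)–(iii) ensure that these are probabilities.

The proposal is independent of the state. Hence mass $d_{\alpha\beta}/R$ moves from $\{\alpha\}$ to $\{\alpha,\beta\}$, and mass $x_\beta(1-h_\beta)/R=y_\beta^{t+1}/R$ moves from the empty state to $\{\beta\}$. This preserves the invariant and accepts $\beta$ with total probability $x_\beta/R$. Lemma 1 applies. ∎

## 5 Guarantees for Many Agents: Proof of Theorem 2

Suppose first that there are $2k$ items and all bundles have size $k$. Two bundles are then disjoint exactly when they are complements. Partition $E$ into *blocks* $\{e,V\setminus e\}\cap E$, and call a block *full* if it has two bundles. Let $q_i$ be the probability that $O$ uses a bundle of block $i$. Bundles in different blocks intersect, so $\sum_iq_i\le1$.

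We use the plan that pairs whenever possible. For an offer $\beta$ of agent $t$ and a compatible $\alpha\in\Omega_t$, recursively set
$$d_{\alpha\beta}=x_\beta y_\alpha^t.$$
By induction, $0\le y_\alpha^t\le x_\alpha$. Indeed, an existing value is multiplied at time $t$ by $1-x_{t,V\setminus e_\alpha}$. A new value equals $x_\beta(1-h_\beta)$, where $0\le h_\beta\le\sum_sx_{s,V\setminus e_\beta}\le1$. Here $x_{s,f}=0$ for $f\notin E$. In particular, conditions (i) and (ii) hold.

Let $T_i^t$ be the contribution of block $i$ to $T^t$.

**Lemma 4.** *For every full block $i$ and every $t$, we have $T_i^t\le2q_i-q_i^2/2$.*

*Proof.* Write the block as $\{e,\bar e\}$ and put $q=q_i$. We may assume $q>0$. Let $y$ and $\bar y$ be the sums of $y^s_\alpha$ over offers in $\Omega_s$ with bundles $e$ and $\bar e$, respectively. With $x=x_{s,e}$ and $\bar x=x_{s,\bar e}$, agent $s$ changes these sums to
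$$y'=y+x(1-\bar y)-\bar xy,\qquad \bar y'=\bar y+\bar x(1-y)-x\bar y.$$
Put $\tau_s=x+\bar x\le q$ and $\delta=y-\bar y$, and consider the potential $\Phi=1-y-\bar y+\delta^2/2$. The updates give $\delta'=\delta+x-\bar x$ and
$$\Phi'=(1-\tau_s)(1-y-\bar y)+\frac{\delta^2}2+\frac{(x-\bar x)^2}2\ \ge\ (1-\tau_s)\Phi.$$
Initially $\Phi=1$.

Now evaluate all quantities just before agent $t$. The totals $X=\sum_{s<t}x_{s,e}$ and $\bar X=\sum_{s<t}x_{s,\bar e}$ are each at most $q$, and $\delta=X-\bar X$. Thus
$$\sum_{s<t}\tau_s=X+\bar X\le2q-|\delta|.$$
For $q<1$, Bernoulli's inequality gives $1-\tau_s\ge(1-q)^{\tau_s/q}$, and hence $\Phi\ge(1-q)^2$. For $q=1$, the same conclusion follows from $\Phi\ge0$. Therefore $y+\bar y\le2q-q^2+\delta^2/2$.

Each paired mass $d_{\alpha\gamma}$ is counted twice in $X+\bar X$. Since $|\delta|\le1$, we obtain
$$T_i^t=\frac{X+\bar X+y+\bar y}{2}\le2q-\frac{q^2}2-\frac{|\delta|}2+\frac{\delta^2}4\le2q-\frac{q^2}2.\qquad∎$$

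*Proof of Theorem 2(a).* We verify (iii) with $R=3-\theta(H)$ for an offer $\beta=(t,g)$. A block that is not full contributes at most $q_i$ to $T^t$. If the block of $g$ is full, take $e=g$ in the notation above. Then $h_\beta=\bar y$, and this block contributes $T_i^t-\bar y=X\le q_i$ to $T^t-h_\beta$.

Let $L$ be the number of full blocks not containing $g$, and let $Q$ be the sum of their probabilities $q_i$. If $L=0$, then $T^t-h_\beta\le1\le2-\theta(H)$. Otherwise, Lemma 4 and the Cauchy–Schwarz inequality give
$$T^t-h_\beta\le(1-Q)+2Q-\frac{Q^2}{2L}\le2-\frac1{2L}.$$
The uniform distribution on the $2L$ $g$-pairs shows that $\theta(H)\le1/(2L)$, so (iii) holds. Lemma 3 and Theorem 1(a) give $\rho(H)\ge\rho_3(H)$. The reverse inequality is immediate. ∎

We now consider any hypergraph with bundles of size at most $k$, no three of them pairwise disjoint. We view $O$ as a random set of at most two offers. Following the principle behind stationary schemes [2], we choose a plan that remains valid whichever agent comes last.

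Take numbers $r_\alpha\in[0,1]$ such that
$$r_\alpha+\sum_{\beta\sim\alpha}x_\beta\min(r_\alpha,r_\beta)=1\qquad\text{for every offer }\alpha.\tag{1}$$
To see that they exist, fix a vector $r$ in the unit cube and let $F_\alpha(r)$ be the unique $z\in[0,1]$ solving $z+\sum_{\beta\sim\alpha}x_\beta\min(z,r_\beta)=1$. The left side is continuous in $(z,r)$ and has slope at least one in $z$, so $F$ is continuous. Brouwer's theorem gives a fixed point.

For compatible offers, set
$$d_{\alpha\beta}=x_\alpha x_\beta\min(r_\alpha,r_\beta).\tag{2}$$
By (1), we have $\sum_\beta d_{\alpha\beta}=x_\alpha(1-r_\alpha)$, so $r_\alpha$ is the fraction of $\alpha$ that stays unpaired. For a set $S=\{\alpha,\beta\}$ of two offers, write $\ell(S)=1-(r_\alpha+r_\beta)/2$.

**Lemma 5.** *Fix a bundle $g$. Let $\mathcal G$ be the event that $O$ consists of two offers whose bundles both meet $g$, and let $Q=\mathbb P[\mathcal G]$. Then*
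$$\mathbb E[\ell(O)\mathbf 1_{\mathcal G}]\ge\frac{Q^2}{N-2+Q}.$$

*Proof.* Start with the outcomes $S$ in $\mathcal G$ for which $p(S)=\mathbb P[O=S]>0$, and repeat the following step until none remains. Among all offers in remaining outcomes, choose $\alpha_i$ with the largest value of $r$, and let $\{\alpha_i,\beta_i\}$ be a remaining outcome. Delete the class $C_i$ of all remaining outcomes that contain an offer compatible with $\alpha_i$. This class includes $\{\alpha_i,\beta_i\}$. Let $j$ be the number of steps, and let $q_i=\sum_{S\in C_i}p(S)\le1$.

We first bound the contribution of one class. Put $q=q_i$ and $r=r_{\alpha_i}$. For each $S\in C_i$, choose an offer $b(S)\in S$ compatible with $\alpha_i$, and let
$$z=\sum_{S\in C_i}p(S)\,r_{b(S)}.$$
By maximality, $r_{b(S)}\le r$, so $z\le qr$. The outcomes with $b(S)=\beta$ have total probability at most $x_\beta$, so (1) also gives $z\le1-r$. Together these imply $z\le q/(1+q)$.

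The other offer of each $S\in C_i$ also has value at most $r$. Hence
$$2\sum_{S\in C_i}p(S)\ell(S)\ \ge\ q-z+q(1-r)\ \ge\ q-(1-q)z\ \ge\ \frac{2q^2}{1+q}.$$
Summing over the classes and applying Cauchy–Schwarz,
$$\mathbb E[\ell(O)\mathbf 1_{\mathcal G}]\ge\sum_{i=1}^j\frac{q_i^2}{1+q_i}\ge\frac{Q^2}{j+Q}$$
whenever $Q>0$. The case $Q=0$ is trivial.

It remains to show that $j\le N-2$. Identify an offer $(t,e)$ with the set $e\cup\{t\}$, regarding agents as distinct from items. Compatibility then means disjointness. By construction, $\alpha_i$ is disjoint from $\beta_i$ and meets both $\alpha_l$ and $\beta_l$ for every $l>i$.

Introduce a new agent symbol $*$ and put
$$(\alpha_{-1},\beta_{-1})=(g\cup\{*\},\emptyset),\qquad(\alpha_0,\beta_0)=(g,\{*\}).$$
All the chosen offers meet $g$, so the same property holds for the indices $-1,\dots,j$. In particular, any two of the sets $\alpha_i$, equal or not, intersect. The sequence
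$$(\alpha_{-1},\beta_{-1}),\dots,(\alpha_j,\beta_j),\ (\beta_j,\alpha_j),\dots,(\beta_{-1},\alpha_{-1})$$
therefore satisfies the hypotheses of Lemma 2(b), with $X$ the items and $Y$ the agent symbols. Thus $2(j+2)\le2N$. ∎

*Proof of Theorem 2(b).* We apply Lemma 3 to the plan (2) with $R=3-1/(N-1)$. By (1), we have $h_\beta\le1-r_\beta$ and $y^t_\alpha\ge x_\alpha r_\alpha$. These give (i) and (ii).

For (iii), fix an offer $\beta=(t,g)$ and put
$$T=T^{m+1}=\sum_\alpha x_\alpha\frac{1+r_\alpha}{2}\le2.$$
The quantity $T^t$ equals $\sum_{\alpha\in\Omega_t}x_\alpha r_\alpha$ plus the sum of $d_{\alpha\gamma}$ over unordered pairs with at least one member in $\Omega_t$. Hence $T^t\le T-\sum_{\alpha\notin\Omega_t}x_\alpha r_\alpha$. Also, $h_\beta$ is the sum of $x_\alpha\min(r_\alpha,r_\beta)$ over $\alpha\in\Omega_t$ with $e_\alpha\cap g=\emptyset$. Consequently,
$$T^t-h_\beta\le T-\sum_{\alpha:\,e_\alpha\cap g=\emptyset}x_\alpha\min(r_\alpha,r_\beta).\tag{3}$$

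By (1), the subtracted sum is at least $1-r_\beta$. If $r_\beta<1/2$, the right side of (3) is therefore at most $3/2\le R-1$.

Otherwise $\min(r_\alpha,r_\beta)\ge r_\alpha/2$ for every $\alpha$. The right side of (3) is then at most
$$\sum_\alpha x_\alpha v_\alpha=\mathbb E\Big[\sum_{\alpha\in O}v_\alpha\Big],$$
where $v_\alpha=(1+r_\alpha)/2$ if $e_\alpha$ meets $g$, and $v_\alpha=1/2$ if it does not. The inner sum equals $2-\ell(O)$ on $\mathcal G$ and is at most $3/2$ outside $\mathcal G$. Lemma 5 gives
$$T^t-h_\beta\le\frac32+\frac Q2-\frac{Q^2}{N-2+Q}.$$
Since $N\ge6$, the derivative of the last fraction is at most $2Q/(N-2)\le1/2$ on $[0,1]$. The right side is thus largest at $Q=1$, where it equals $2-1/(N-1)=R-1$. This proves (iii), and the resulting algorithm has competitiveness $1/R=(N-1)/(3N-4)$. ∎
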